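# A Short Error Analysis of Early Stopping for Learning Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of X. Guo's learning rate for estimating the gradient of a regression function by early stopped gradient descent. A single spectral estimate is applied to the empirical iteration, so no population iteration is needed. The proof removes a logarithmic factor and, with a larger bandwidth, gives a larger power index. We also show that the dimension-independent bound stated in the same paper is false whenever the gradient is nonzero. A different early stopping estimator does attain that bound.

*Keywords:* gradient learning, early stopping, spectral regularization, reproducing kernel Hilbert spaces

*2020 MSC:* 62G08, 68Q32

## 1. Introduction and Learning Algorithm

The norms of the partial derivatives of a regression function give a natural ranking of its variables. Mukherjee and Zhou [11] estimated these derivatives by a kernel method, and Dong and Zhou [2] studied a gradient descent version. Other formulations and capacity-dependent bounds appear in [13, 9]. Guo [3] replaced the regularization term by early stopping and stated two learning rates. The power index of the first depends on the dimension, while that of the second stays bounded away from zero. We know of no later proof or correction of either.

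This paper proves the first rate by a simpler argument, in a stronger form. The second cannot be proved: with the prescribed parameters, the output of the algorithm tends to zero. We recover it by changing the estimator.

Let $X\subset\mathbb R^n$ be compact, with $n\ge2$. Let $\rho$ be a Borel probability measure on $Z=X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho$. The target is $g=\nabla f_\rho$. For a Mercer kernel $K$ on $X$, put $K_x=K(x,\cdot)$ and $\kappa^2=\max_xK(x,x)$. Let $\mathcal H=\mathcal H_K^n$ be the product of $n$ copies of its reproducing kernel Hilbert space. The subscript $\rho$ marks the norm and inner product of $L^2_{\rho_X}$, for scalar or vector valued functions. Set

$$w(x,u)=s^{-n-2}e^{-|u-x|^2/2s^2},\qquad \Phi_{x,u}=(u-x)K_x\in\mathcal H,$$

so that $\langle f,\Phi_{x,u}\rangle=f(x)\cdot(u-x)$. Given an i.i.d. sample $\mathbf z=\{z_i=(x_i,y_i)\}_{i=1}^m$, define

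$$A_{\mathbf z}=\frac1{m^2}\sum_{i,j}w(x_i,x_j)\,\Phi_{x_i,x_j}\otimes\Phi_{x_i,x_j},\qquad b_{\mathbf z}=\frac1{m^2}\sum_{i,j}w(x_i,x_j)(y_j-y_i)\Phi_{x_i,x_j},$$

where $(\Phi\otimes\Phi)f=\langle f,\Phi\rangle\Phi$. These are the quantities $L^{\mathbf z}_{K,s}$ and $\vec f^{\,\mathbf z}_{\rho,s}$ of [3]. The algorithm is

$$f^{\mathbf z}_1=0,\qquad f^{\mathbf z}_{t+1}=f^{\mathbf z}_t-\gamma_t(A_{\mathbf z}f^{\mathbf z}_t-b_{\mathbf z}),\qquad 1\le t\le k^*.\tag{1.1}$$

The analysis in [3] compares (1.1) with a population iteration. It bounds the growth of the iterates, accumulates the sample error step by step, symmetrizes a product of noncommuting operators, and estimates a sum of ratios of step sizes. We need none of these steps. We bound the last iterate in the norm defined by $A_{\mathbf z}+\lambda I$, where $1/\lambda=\sum_t\gamma_t$, and then use one norm comparison and its dual.

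This technique comes from spectral regularization for regression [1, 8, 4]; see [12] for early stopping in that setting. Concentration of the above double sums was used in [11, 2]. The lower bound from the cone property and the bias of order $s^{3/2}$ are due to Guo [3, Theorem 3 and Lemma 12], and we give shorter proofs of both. Apart from textbook analysis, we quote only McDiarmid's inequality.

## 2. Main Results

Write $X^\circ$ for the interior of $X$, and put

$$d(x)=\operatorname{dist}(x,\partial X),\qquad L_K\psi=\int_X\psi(x)K_x\,d\rho_X(x),\qquad J_2=\int_{\mathbb R^n}|v|^2e^{-|v|^2/2}dv.$$

We work under the assumptions of [3].

**(A1)** $X$ has the cone property: there are $R>0$ and $0<\varphi<\pi/2$ such that each $x\in X$ is the vertex of an open cone $C_x\subset X$ of radius $R$ and half-angle $\varphi$. The measure $\rho_X$ has a $C^1$ density $p$ with bounded gradient and maximum $c_p$. Moreover $p\ge\beta d^\alpha$ for some $\beta>0$ and $0\le\alpha<3/2$.

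**(A2)** $|y|\le M$ almost surely, and $g=L_Kh$ for some $h\in(L^2_{\rho_X})^n$.

**(A3)** $f_\rho\in W^{3,\infty}(X^\circ)$, and the Taylor remainder
$$E(x,u)=f_\rho(u)-f_\rho(x)-g(x)\cdot(u-x)$$
is $O(|u-x|^2)$ uniformly on $X\times X$.

Assumption (A3) is condition (5.1) of [3], in the form used in Lemma 12 there. It holds, for example, if $f_\rho$ is $C^3$ near $X$. The statements of the main theorems of [3] do not repeat it, but their proofs use it. The remark at the end of this paper shows that it cannot be omitted. We do not need condition (5.4) of [3].

**Theorem 1.** *Assume (A1)–(A3). Let $0\le\tau<1$, $0<\theta\le\frac2{4n+13-2\alpha}$ and $s_0=\min\{1,\frac R{3\sqrt{n+4}}\}$. Take*

$$s=s_0m^{-\theta},\qquad \gamma_t=\frac{s^nt^{-\tau}}{\kappa^2(1+c_pJ_2)},\qquad k^*=\Big\lceil\big((1-\tau)m^{\theta(n+3/2)}\big)^{1/(1-\tau)}\Big\rceil-1 .$$

*If $k^*\ge1$ and $0<\delta<1$, then with confidence $1-\delta$,*

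$$\|f^{\mathbf z}_{k^*+1}-\nabla f_\rho\|_\rho\le C\,m^{-\theta(3/2-\alpha)}\log\frac4\delta,$$

*where $C$ does not depend on $m$ or $\delta$.*

For $\theta=1/(4n+11-2\alpha)$ these are exactly the parameters of [3, Theorem 1], and $k^*\ge1$ is its condition $m>(1-\tau)^{(4\alpha-22-8n)/(2n+3)}$. We thus obtain that theorem without its factor $1+\frac{\log m}{4(1-\tau)}$. The largest admissible $\theta$ nearly doubles the power index.

Now let $n\ge23$, and put

$$\sigma=\frac1{11-2\alpha}-\frac2n>0,\qquad\varepsilon_{\mathbf z}=\min_{i<j}|x_i-x_j|.$$

Theorem 2 of [3] asserts, with confidence $1-\delta$, an error of at most

$$C\,m^{-(3/2-\alpha)\sigma}\Big(1+2\sqrt{\tfrac{\log m}{1-\tau}}\Big)^2\delta^{-3/(2n)}\Big(\log\frac{6e}\delta\Big)^{5/2}.\tag{2.1}$$

The parameters prescribed there satisfy the hypotheses of the next theorem.

**Theorem 2.** *Assume (A1), (A2) and $n\ge23$. Suppose that $0<s\le\varepsilon_{\mathbf z}m^{-\sigma}$, that $0<\gamma_t\le\gamma_1$ with $\gamma_1$ fixed, and that $k^*$ grows at most polynomially in $m$. Then*

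$$\|f^{\mathbf z}_{k^*+1}-\nabla f_\rho\|_\rho\longrightarrow\|\nabla f_\rho\|_\rho\quad\text{in probability as }m\to\infty.$$

Since (2.1) tends to zero, [3, Theorem 2] fails whenever $\nabla f_\rho\ne0$. An example meeting all its assumptions is the uniform distribution on $[0,1]^n$, with $y=x^1$ and $K\equiv1$. The assumptions nevertheless allow a dimension-independent power index.

**Theorem 3.** *Assume (A1)–(A3). Let $g^{\mathbf z}$ be the estimator constructed in Section 6 by early stopped regression and numerical differentiation. For all $m\ge1$ and $0<\delta<1$, with confidence $1-\delta$,*

$$\|g^{\mathbf z}-\nabla f_\rho\|_\rho\le C\,m^{-1/(6+\alpha)}\log\frac4\delta,$$

*where $C$ does not depend on $m$ or $\delta$.*

Because $(3/2-\alpha)(6+\alpha)<11-2\alpha$, this implies the bound (2.1) for $g^{\mathbf z}$. As in [3], the constant may depend on $n$. The estimator is not (1.1), and it uses a kernel that is determined by $X$ and $K$ but need not have a closed form. Differentiating a kernel regression estimator is a known approach when the kernel is differentiable [5, 7], and it gives dimension-free exponents in [5]. Here $K$ is only continuous.

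From now on $c$ and $C$ denote positive constants independent of $m$, $s$ and $\delta$, and $\asymp$ means equality up to such factors. We put $\ell=\log(4/\delta)>1$.

## 3. Structure of the Operators

The reproducing property gives

$$\langle L_K\psi,f\rangle=\langle\psi,f\rangle_\rho,\qquad\psi\in(L^2_{\rho_X})^n,\ f\in\mathcal H.\tag{3.1}$$

Define the population operator and the bias by

$$A=\iint w(x,u)\,\Phi_{x,u}\otimes\Phi_{x,u}\,d\rho_X(u)\,d\rho_X(x),\qquad \Delta_s(x)=\int w(x,u)E(x,u)(u-x)\,d\rho_X(u).$$

Put $\eta=\frac13\sin\varphi$ and fix a finite $\eta$-net $\mathcal N$ of the unit sphere. If $a'$ is the unit axis of $C_x$, then $C_x$ contains the open ball $B(x+ta',3\eta t)$ for $0<t\le R/2$. Hence $X$ is covered by the closed sets

$$X_a=\{x\in X:\ B(x+ta,2\eta t)\subset X\text{ for all }0<t\le R/2\},\qquad a\in\mathcal N.$$

For $0<s\le R/2$, $x\in X_a$ and $v\in B(a,\eta)$, we have $d(x+sv)\ge\eta s$, so

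$$p(x+sv)\ge\beta(\eta s)^\alpha.\tag{3.2}$$

**Lemma 1.** *Assume (A1).*

*(a) If $0<s\le R/2$, then $\langle Af,f\rangle\ge cs^\alpha\|f\|_\rho^2$ for all $f\in\mathcal H$.*

*(b) $\rho_X\{d\le r\}\le Cr$ for all $r>0$.*

*Proof.* (a) Let $x\in X_a$. Substituting $u=x+sv$ and using (3.2),

$$\int w(x,u)\big(f(x)\cdot(u-x)\big)^2d\rho_X(u)\ge e^{-2}\beta(\eta s)^\alpha\int_{B(a,\eta)}(f(x)\cdot v)^2dv\ge cs^\alpha|f(x)|^2.$$

The last step holds because the finitely many forms $\xi\mapsto\int_{B(a,\eta)}(\xi\cdot v)^2dv$ are positive definite. Now integrate in $x$.

(b) If $x$ and $x+ta$ both lie in $X_a\cap\{d\le r\}$ and $0<t\le R/2$, then $2\eta t\le d(x+ta)\le r$. So this set meets each segment of length $R/2$ parallel to $a$ in length at most $r/(2\eta)$. Since $X$ is bounded, Fubini's theorem bounds its volume by $Cr$. Sum over $a$ and use $p\le c_p$. □

The next lemma is the standard spectral estimate for gradient descent.

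**Lemma 2.** *Let $S$ be a bounded positive operator on a Hilbert space, and let $b,f_*$ be vectors. Let $f_1=0$ and $f_{t+1}=f_t-\gamma_t(Sf_t-b)$ for $1\le t\le k$, where $\gamma_t>0$ and $\gamma_t\|S\|\le1$. Put $\lambda=(\sum_{t=1}^k\gamma_t)^{-1}$ and $T=S+\lambda I$. Then*

$$\|T^{1/2}(f_{k+1}-f_*)\|\le\lambda\|T^{-1/2}f_*\|+2\|T^{-1/2}(b-Sf_*)\|.$$

*Proof.* Consider the polynomials $\pi(\mu)=\prod_{t=1}^k(1-\gamma_t\mu)$ and $q(\mu)=(1-\pi(\mu))/\mu$. Induction on $k$ gives $f_{k+1}=q(S)b$, so

$$f_{k+1}-f_*=-\pi(S)f_*+q(S)(b-Sf_*).\tag{3.3}$$

On $[0,\|S\|]$ we have $\max\{0,1-\mu/\lambda\}\le\pi(\mu)\le e^{-\mu/\lambda}\le\lambda/(\mu+\lambda)$. Therefore

$$0\le(\mu+\lambda)\pi(\mu)\le\lambda,\qquad1\le(\mu+\lambda)q(\mu)\le2.\tag{3.4}$$

Thus $\|T\pi(S)\|\le\lambda$ and $\|Tq(S)\|\le2$. Apply $T^{1/2}$ to (3.3). □

## 4. Sample Error

McDiarmid's inequality [10] states the following. If a real function $\Psi$ of $m$ independent variables changes by at most $c_0$ when one variable is changed, then
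$$\operatorname{Prob}\{\Psi>\mathbb E\Psi+t\}\le e^{-2t^2/(mc_0^2)},\qquad t>0.$$

**Lemma 3.** *Let $U$ be a measurable map from $Z^2$ to a separable Hilbert space, with $\|U\|\le L$. With confidence $1-\delta/2$,*

$$\Psi:=\Big\|\frac1{m^2}\sum_{i,j}U(z_i,z_j)-\iint U\,d\rho\,d\rho\Big\|\le8L\sqrt{\ell/m}.$$

*Proof.* Expand $\Psi^2$ as an average of $m^4$ inner products of centered terms. Those with four distinct indices have mean zero. There are at most $6m^3$ others, each bounded by $4L^2$. Hence $\mathbb E\Psi\le5L/\sqrt m$. Changing one $z_i$ changes $\Psi$ by at most $4L/m$. Apply McDiarmid's inequality with $t=3L\sqrt{\ell/m}$. □

Note that $w(x,u)|u-x|^j\le s^{j-n-2}$ for $j=1,2$. So the rank one summands of $A_{\mathbf z}$ have Hilbert–Schmidt norm at most $\kappa^2s^{-n}$. In particular,

$$0\le A_{\mathbf z}\le\kappa^2s^{-n}I.\tag{4.1}$$

Since $y$, $g$ and $X$ are bounded, the summands of

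$$b_{\mathbf z}-A_{\mathbf z}g=\frac1{m^2}\sum_{i,j}w(x_i,x_j)\big(y_j-y_i-g(x_i)\cdot(x_j-x_i)\big)\Phi_{x_i,x_j}$$

have norm at most $Cs^{-n-1}$. For $i\ne j$ their mean is $L_K\Delta_s$. Put $N_{\mathbf z}=b_{\mathbf z}-A_{\mathbf z}g-L_K\Delta_s$. For nonrandom $s$, two applications of Lemma 3 give, with confidence $1-\delta$,

$$\|A_{\mathbf z}-A\|\le Cs^{-n}\sqrt{\ell/m},\qquad\|N_{\mathbf z}\|\le Cs^{-n-1}\sqrt{\ell/m}.\tag{4.2}$$

## 5. Approximation Error

**Lemma 4.** *Under (A1)–(A3), $\|\Delta_s\|_\rho\le Cs^{3/2}$ for $0<s\le1$.*

*Proof.* Let $F_v(x)=E(x,x+sv)p(x+sv)$ if $x+sv\in X$, and $F_v(x)=0$ otherwise. Substituting $u=x+sv$ and pairing $v$ with $-v$ gives

$$\Delta_s(x)=\frac1{2s}\int_{\mathbb R^n}e^{-|v|^2/2}\big(F_v(x)-F_{-v}(x)\big)\,v\,dv.$$

By (A3), $|F_v-F_{-v}|\le C|sv|^2$ everywhere. If $d(x)>|sv|$, the segment between $x-sv$ and $x+sv$ lies in $X^\circ$. In that case

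$$\begin{aligned}F_v(x)-F_{-v}(x)={}&\big(f_\rho(x+sv)-f_\rho(x-sv)-2g(x)\cdot sv\big)\,p(x+sv)\\&+E(x,x-sv)\big(p(x+sv)-p(x-sv)\big),\end{aligned}$$

and both terms are $O(|sv|^3)$ by Taylor's formula. The remaining points $x$ have measure at most $C|sv|$ by Lemma 1(b). Hence

$$\|F_v-F_{-v}\|_\rho\le C\big(|sv|^3+|sv|^{5/2}\big),$$

and Minkowski's integral inequality finishes the proof. □

## 6. Proofs of the Main Results

*Proof of Theorem 1.* Put $\lambda=(\sum_{t\le k^*}\gamma_t)^{-1}$ and $T=A_{\mathbf z}+\lambda I$. Since $k^*\ge1$, we have $\sum_{t\le k^*}t^{-\tau}\asymp(k^*)^{1-\tau}\asymp s^{-n-3/2}$. Thus $\lambda\asymp s^{3/2}$.

The restriction on $\theta$ gives $m^{-1/2}\le Cs^{n+13/4-\alpha/2}$. On the event (4.2), therefore,

$$\|A_{\mathbf z}-A\|\le C\sqrt\ell\,\lambda,\qquad\|N_{\mathbf z}\|\le C\sqrt\ell\,s^{9/4-\alpha/2}.\tag{6.1}$$

The first bound implies $A\le C\sqrt\ell\,T$. Lemma 1(a) then gives

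$$\|f\|_\rho\le D\|T^{1/2}f\|\quad(f\in\mathcal H),\qquad\text{where }D=C\ell^{1/4}s^{-\alpha/2}.\tag{6.2}$$

By (3.1) and (6.2), $\langle T^{-1/2}L_K\psi,f\rangle=\langle\psi,T^{-1/2}f\rangle_\rho\le D\|\psi\|_\rho\|f\|$. So we also have the dual inequality

$$\|T^{-1/2}L_K\psi\|\le D\|\psi\|_\rho.\tag{6.3}$$

By (4.1), Lemma 2 applies to (1.1) with $f_*=g$. Recall that $g=L_Kh$ and $b_{\mathbf z}-A_{\mathbf z}g=L_K\Delta_s+N_{\mathbf z}$. Using (6.1)–(6.3) and Lemma 4, we obtain

$$\begin{aligned}\|f^{\mathbf z}_{k^*+1}-g\|_\rho&\le D\big(\lambda\|T^{-1/2}L_Kh\|+2\|T^{-1/2}(L_K\Delta_s+N_{\mathbf z})\|\big)\\&\le D^2\big(\lambda\|h\|_\rho+2\|\Delta_s\|_\rho\big)+2D\lambda^{-1/2}\|N_{\mathbf z}\|\\&\le C\ell\,s^{3/2-\alpha}.\end{aligned}$$

Since $s=s_0m^{-\theta}$, this is the stated bound. □

*Proof of Theorem 2.* The density is bounded, so a union bound gives $\operatorname{Prob}\{\varepsilon_{\mathbf z}<1/m\}\le Cm^{2-n}\to0$. Suppose that $\varepsilon_{\mathbf z}\ge1/m$. For $i\ne j$, the ratio $r=|x_i-x_j|/s$ is at least $m^\sigma$. Hence

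$$w(x_i,x_j)=|x_i-x_j|^{-n-2}\,r^{n+2}e^{-r^2/2}\le C\omega_m,\qquad\omega_m:=m^{n+2}e^{-m^{2\sigma}/4}.$$

The diagonal terms of $A_{\mathbf z}$ and $b_{\mathbf z}$ vanish, so $\|A_{\mathbf z}\|+\|b_{\mathbf z}\|\le C\omega_m$. For large $m$, each $I-\gamma_tA_{\mathbf z}$ therefore has norm at most one. By (1.1),

$$\|f^{\mathbf z}_{k^*+1}\|_\rho\le\kappa\|f^{\mathbf z}_{k^*+1}\|\le C\gamma_1k^*\omega_m\to0.\qquad\square$$

**Remark.** The faulty step in [3] is in the proof of Lemma 10. The martingale there is centered using $\mathbb EA_{\mathbf z}=\frac{m-1}mA$. This identity holds for nonrandom $s$, but it is applied with an $s$ that depends on $\varepsilon_{\mathbf z}$.

*Proof of Theorem 3.* We first estimate $f_\rho$. Let $\mathcal G$ consist of the functions $f\in C^1(X^\circ)\cap L^2(X^\circ)$ whose gradient extends to an element of $\mathcal H$. The extension is unique, since $X^\circ$ is dense in $X$. Put

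$$\|f\|_{\mathcal G}^2=\|f\|_{L^2(X^\circ)}^2+\|\nabla f\|_{\mathcal H}^2.$$

For $x\in X^\circ$ and $u\in C_x$, we have $|f(x)|\le|f(u)|+R\kappa\|\nabla f\|_{\mathcal H}$. Averaging over the cone, as in the usual proof of the Sobolev embedding, gives

$$|f(x)|\le\kappa_1\|f\|_{\mathcal G},\qquad\kappa_1^2=\operatorname{vol}(C_x)^{-1}+R^2\kappa^2.$$

So a Cauchy sequence in $\mathcal G$ converges uniformly together with its gradients. It follows that $\mathcal G$ is a separable reproducing kernel Hilbert space, whose kernel $G$ satisfies $G(x,x)\le\kappa_1^2$. It contains $f_\rho$. By Lemma 1(b), the sample points lie in $X^\circ$ almost surely.

Let $\hat f$ be the output of the iteration in Lemma 2, run in $\mathcal G$ with

$$S=\frac1m\sum_iG_{x_i}\otimes G_{x_i},\qquad b=\frac1m\sum_iy_iG_{x_i},\qquad\gamma_t=\kappa_1^{-2},\qquad k=\lceil\sqrt m\,\rceil.$$

Then $\lambda\asymp m^{-1/2}$ and $\mathbb E(b-Sf_\rho)=0$. Apply Lemma 3 to maps that depend only on their first argument. With confidence $1-\delta$,

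$$\|S-\mathbb ES\|+\|b-Sf_\rho\|_{\mathcal G}\le C\sqrt\ell\,\lambda.$$

On this event $\|f\|_\rho^2=\langle(\mathbb ES)f,f\rangle_{\mathcal G}\le C\sqrt\ell\,\|(S+\lambda I)^{1/2}f\|_{\mathcal G}^2$. Lemma 2 now yields the familiar regression rate

$$\|\hat f-f_\rho\|_\rho\le C\ell^{1/4}\lambda^{-1/2}\big(\lambda\|f_\rho\|_{\mathcal G}+\sqrt\ell\,\lambda\big)\le C\ell\,m^{-1/4}.\tag{6.4}$$

Next we differentiate by integration, a classical device [6]. By the Riesz representation theorem, for each $a\in\mathcal N$ there is an $\mathbb R^n$-valued polynomial $Q_a$ such that

$$\int_{B(a,\eta)}Q_a(v)P(v)\,dv=\nabla P(0)$$

for every polynomial $P$ of degree at most two. Order $\mathcal N$, and for $x\in X^\circ$ let $a$ be the first element with $x\in X_a$. For $0<s\le R/2$, define

$$\nabla_sf(x)=\frac1s\int_{B(a,\eta)}Q_a(v)f(x+sv)\,dv.$$

The segments from $x$ to $x+sv$ lie in $X^\circ$, so Taylor's formula gives $|\nabla_sf_\rho-g|\le Cs^2$. By the Cauchy–Schwarz inequality, $p\le c_p$ and (3.2),

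$$\|\nabla_sf\|_\rho^2\le\frac C{s^2}\sum_{a\in\mathcal N}\int_{B(a,\eta)}\int_{X_a}f(x+sv)^2\,dx\,dv\le Cs^{-2-\alpha}\|f\|_\rho^2.$$

Take $g^{\mathbf z}=\nabla_s\hat f$ with $s=s_0m^{-1/(12+2\alpha)}$. Then (6.4) gives

$$\|g^{\mathbf z}-g\|_\rho\le C\big(s^2+\ell\,s^{-1-\alpha/2}m^{-1/4}\big)\le C\ell\,m^{-1/(6+\alpha)}.\qquad\square$$

**Remark.** Theorem 1 of [3] would be false without (A3). To see this, take its parameters, with $n=2$, $\rho_X$ uniform, $\alpha=0$, $\delta=1/2$, $y=f_\rho(x)$ and $K(x,u)=\phi(x^1)\phi(u^1)$. Then $\mathcal H$ is two-dimensional, it equals the range of $L_K$, and its two norms are proportional.

Neither Lemma 1 nor (6.1) uses (A3). Together with $\|A\|\le\kappa^2c_pJ_2$, they give $cI\le A_{\mathbf z}\le CI$ for large $m$ on the event (4.2). The proof of Lemma 3 shows that this event has probability at least $1-2e^{-9\ell/8}>1/2$. On it, (3.3), (3.4) and (6.1) imply

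$$\|f^{\mathbf z}_{k^*+1}-g\|_\rho\ge c\|L_K\Delta_s\|-Cs^{3/2}.$$

In each of the following examples, this exceeds the asserted $O(s^{3/2}\log m)$.

(i) *A continuous gradient is not enough.* Let $X=[-1,1]^2$, $\phi(t)=|t|^{1/8}(1-2|t|)_+$ and $f_\rho(x)=\int_0^{x^1}\phi$. In $\langle\Delta_s,g\rangle_\rho$, the second coordinates contribute a factor $c_s\asymp1$. Extending the $u^1$ integral to $\mathbb R$ causes an exponentially small error. Integration by parts then gives

$$\begin{aligned}\langle L_K\Delta_s,g\rangle&=c_s\iint_{\mathbb R^2}e^{-v^2/2}\phi(t)\big(\phi(t+sv)-\phi(t)\big)\,dt\,dv+O(s^2)\\&=-\frac{c_s}2\iint_{\mathbb R^2}e^{-v^2/2}\big(\phi(t+sv)-\phi(t)\big)^2dt\,dv+O(s^2).\end{aligned}$$

For small $s$, the region $0<t<s$, $1<v<2$ shows that $\|L_K\Delta_s\|\ge cs^{5/4}$.

(ii) *Derivative bounds in $X^\circ$ are not enough without the remainder bound.* Let $X=[-1,0]^2\cup[0,1]^2$ and $\phi\equiv1$, and let $f_\rho$ be the indicator of the second square, so that $g=0$. Then $L_K\Delta_s$ is the constant vector

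$$\frac12\int_{[-1,0]^2}\int_{[0,1]^2}w(x,u)(u-x)\,du\,dx.$$

Both coordinates of the integrand are nonnegative. Restricting to $|x|,|u|\le s$ gives $\|L_K\Delta_s\|\ge cs$.
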